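# Convergence Rates for the Finite Element Approximation of Parabolic Optimal Design Problems with Any Number of Holes

Claude

*Autonomous unpublished manuscript*

**Summary.** We study optimal design for the Dirichlet heat equation, discretized by P1 elements on quasi-uniform meshes and by the implicit Euler method. For costs that are Lipschitz in the $L^1(0,T;L^2)$ norm of the state, we estimate the error in the optimal value without any assumption on the optimal shapes. In the plane the spatial error is $O(1/|\log h|)$ up to a power of $\log|\log h|$. This estimate is uniform in the bound on the number of holes, and that bound may be dropped. For a fixed bound and zero initial data the extra factor disappears, and Lipschitz costs involving the gradient converge at the rate $|\log h|^{-1/2}$. Once an interior hole is allowed, these powers of $|\log h|$ are optimal in the worst case. In dimension $d\ge3$ we prove an algebraic rate, with an unspecified exponent, for the problem posed over all open subsets of a polytope.

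## 1 Introduction

We consider an optimal design problem for the heat equation and ask how accurately it is solved by optimizing over unions of mesh elements. The setting is the following.

- $\mathcal C\subset\mathbf R^d$, $d\ge2$, is a bounded connected open Lipschitz polytope.
- $\mathcal O^N$ is the class of open sets $\Omega\subset\mathcal C$ such that $\overline{\mathcal C}\setminus\Omega$ has at most $N$ connected components. We allow $N=\infty$: $\mathcal O^\infty$ consists of all open subsets of $\mathcal C$.
- Given $f\in L^2(0,T;L^2(\mathcal C))$ and $\psi_0\in L^2(\mathcal C)$, the state $u_\Omega$ is the variational solution, extended by zero, of
$$u_t-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(0)=\psi_0\ \text{ in }\Omega.\tag{1}$$
- The cost is $J(\Omega)=F(u_\Omega)$.

We write $L^qL^2$ for $L^q(0,T;L^2(\mathcal C))$ and consider two kinds of costs.

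- **(H0)** On bounded subsets of $L^\infty L^2$, $F$ is Lipschitz for the $L^1L^2$ norm. An example is $\int_0^T\!\int_{\mathcal C}|u-u_d|^2$ with $u_d\in L^\infty L^2$.
- **(H1)** $F$ is Lipschitz on bounded subsets of $L^2(0,T;H^1_0(\mathcal C))$. Examples are the compliance $\int_0^T\!\int_{\mathcal C}fu$ and the identification cost $\int_0^T\!\int_{\mathcal C}|\nabla(u-u_d)|^2$.

The continuous problem has the value
$$\mathcal I^N=\inf_{\Omega\in\mathcal O^N}J(\Omega).\tag{2}$$

We discretize it as Cea and Zuazua do in [8].

- $\mathcal T_h$ is a conforming triangulation of $\overline{\mathcal C}$ by closed simplices of diameter at most $h$. Each contains a ball of diameter $c_0h$, with $c_0\in(0,1)$ fixed.
- $\mathcal O_h$ consists of the sets obtained by removing simplices from $\mathcal C$, and $\mathcal O_h^N=\mathcal O_h\cap\mathcal O^N$.
- $X_h(\Omega_h)$ is the space of continuous piecewise affine functions vanishing on $\overline{\mathcal C}\setminus\Omega_h$.
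- Let $\Delta t=T/M$ and $t_k=k\Delta t$. The discrete state $u_{h,\Delta t}(\Omega_h)$ equals $u^k\in X_h(\Omega_h)$ on $(t_{k-1},t_k]$, where
$$\int\frac{u^k-u^{k-1}}{\Delta t}\,v+\int\nabla u^k\cdot\nabla v=\int f^kv\qquad\forall v\in X_h(\Omega_h).\tag{3}$$
Here $f^k$ is the mean of $f$ over $(t_{k-1},t_k)$ and $u^0$ is the $L^2$ projection of $\psi_0$.

The discrete problem is a minimization over a finite set:
$$\mathcal I^N_{h,\Delta t}=\min_{\Omega_h\in\mathcal O_h^N}F(u_{h,\Delta t}(\Omega_h)).\tag{4}$$

For $d=2$ and fixed finite $N$, Cea and Zuazua [8, Theorem 2] proved that $\mathcal I^N_{h,\Delta t}\to\mathcal I^N$ and that limits of discrete minimizers are optimal. They assume that the discrete costs converge along convergent sequences of domains. Their argument extends the elliptic one of Chenais and Zuazua [9] and rests on Šverák's compactness theorem [21], which requires both restrictions. In [8, Remark 4] they leave the question of rates open.

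Error estimates are known for parametrized boundaries under regularity and second-order conditions [12, 13, 17]. Convergence has also been proved for convex planar shapes [3], and for pixel approximations of a given rough planar domain under mild geometric hypotheses [19]. We know of no rate for (4).

Our main result, Theorem 3, gives rates and removes both restrictions. For $\psi_0=0$ and under (H0), it states that
$$|\mathcal I^N_{h,\Delta t}-\mathcal I^N|\le C(\rho_h+\Delta t),\qquad
\rho_h=\begin{cases}\dfrac{\min\{N,(\log|\log h|)^3\}}{|\log h|},&d=2,\ 1\le N\le\infty,\\[2mm] h^\alpha,&d\ge3,\ N=\infty,\end{cases}\tag{5}$$
where $\alpha=\alpha(d,\mathcal C)>0$ and $C$ is independent of $N$. A general $\psi_0\in L^2$ costs one further factor $|\log(\rho_h+\Delta t)|$. Under (H1), with $d=2$, $N<\infty$ and $\psi_0=0$, the bound is $C(N/|\log h|+\Delta t)^{1/2}$. We do not assume that (2) has a minimizer, or that the mesh satisfies a discrete maximum principle.

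Removing all elements that meet the complement of $\Omega$ cannot give an estimate uniform in $N$. A finite set does not affect (1), yet it may meet every element. We therefore approximate the torsion function of $\Omega$ and read off a new domain as a positivity set.

Several ingredients are borrowed. The qualitative fact that torsion functions govern the convergence of Dirichlet problems, and their use in test functions, are in Dal Maso and Garroni [11]. Bucur [6] has quantitative estimates for nested sets. The conjugation by the torsion function is that of landscape theory [2]. To compare sets that are not nested, we combine it with the monotonicity formulas of [1, 7]. Our planar construction follows the ideas of Hilbert's lemniscate theorem and of Yulmukhametov's atomization of Riesz measures [23]. It uses partitions of Birman–Solomyak type [5] and the extreme point argument of Beck and Fiala [4].

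Section 2 reduces the problem to torsion functions. Section 3 compares continuous and discrete domains. Section 4 contains the main theorem, Section 5 the lower bounds, and Section 6 the conclusions.

## 2 Preliminaries

### 2.1 Notation and known results

Unless stated otherwise, the positive constants $c,C$ depend only on $d,\mathcal C,c_0,T$, and $h$ is small in terms of these. We write $\|\cdot\|_q$ for the $L^q$ norm, and $\|\cdot\|$ for the norm of $L^2$ or of operators on $L^2$. We put $a(u,v)=\int\nabla u\cdot\nabla v$. The function $\eta_r$ is a standard radial mollifier supported in $B(0,r)$.

For a closed subspace $X\subset H^1_0(\mathcal C)$, define $R_Xg\in X$ by $a(R_Xg,v)=\langle g,v\rangle$ for all $v\in X$. The *torsion function* of $X$ is $w_X=R_X1$. We write $R_\Omega,w_\Omega$ when $X=H^1_0(\Omega)$, and $R^h_{\Omega_h},w^h_{\Omega_h}$ when $X=X_h(\Omega_h)$. If $X'\subset X$, then
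$$\langle g,(R_X-R_{X'})g\rangle=\|\nabla(R_X-R_{X'})g\|^2=\min_{v\in X'}\|\nabla(R_Xg-v)\|^2.\tag{6}$$

For $X=H^1_0(\Omega)$, let $\Pi$ be the identity and $h_X=0$. For $X=X_h(\Omega_h)$, let $\Pi$ be nodal interpolation and $h_X=h$. If $\chi$ is smooth and $v\in X$, then $\Pi(\chi v)\in X$, and elementwise interpolation and inverse estimates give
$$\|\nabla(\chi v-\Pi(\chi v))\|+\Big|a(w_X,\chi v)-\int\chi v\Big|\le Ch_X\|\chi\|_{C^2}\|\nabla v\|.\tag{7}$$

The following facts are standard [11, 16]. Every $w_\Omega$ belongs to
$$\mathcal S=\{y\in H^1_0(\mathcal C):\ y\ge0,\ \Delta y\ge-1\text{ in }\mathbf R^d\}.$$
If $D\subset\mathcal C$ is open and $y\in\mathcal S\cap H^1_0(D)$, then $\nu=(1+\Delta y)|_D$ is a nonnegative measure and
$$y=w_D-\int G_D(\cdot,z)\,d\nu(z),\qquad\nu(D)\le C.\tag{8}$$
Here $G_D$ is the Green function, extended by zero. Finally, if $y\geq0$ is continuous, vanishes outside $\mathcal C$ and satisfies $-\Delta y=1$ in $\{y>0\}$, then $y=w_{\{y>0\}}$.

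Recall that $H^c$-convergence means Hausdorff convergence of the complements in $\overline{\mathcal C}$.

**Theorem 1.** ([21]) *Let $d=2$ and $N<\infty$. Then $\mathcal O^N$ is $H^c$-compact. If $\Omega_n\to\Omega$ in this class, then $R_{\Omega_n}g\to R_\Omega g$ in $H^1_0(\mathcal C)$ for every $g\in H^{-1}(\mathcal C)$.*

Since $L^2$ embeds compactly in $H^{-1}$, this implies $\|R_{\Omega_n}-R_\Omega\|\to0$.

**Theorem 2.** ([7, Theorem 1.3 and Remark 1.5]) *Let $z_1,z_2\ge0$ be continuous in $B_2\subset\mathbf R^d$, with $z_1z_2=0$ and $\Delta z_i\ge-1$. Then, for $0<r\le1$,*
$$\prod_{i=1}^2\frac1{r^2}\int_{B_r}\frac{|\nabla z_i|^2}{|x|^{d-2}}\le C_d\big(1+\|z_1\|^2_{L^2(B_2)}+\|z_2\|^2_{L^2(B_2)}\big)^2.$$

### 2.2 Dependence of the resolvent on the torsion function

Let $\mathcal Y$ be the convex set of smooth $Y\ge0$ that satisfy $\Delta Y\ge-1$ and are supported in the unit neighbourhood of $\mathcal C$. They obey $\|Y\|_\infty+\|\nabla Y\|\le C$. In this subsection all functions live on a fixed flat torus $\mathbf T$ containing that neighbourhood.

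For $Y\in\mathcal Y$ and $0<\varepsilon\le1$, set
$$W=Y+\varepsilon,\qquad V=\frac{1+\Delta W}{W}\ge0,\qquad S_W=(-\Delta+V)^{-1}.$$
Then $S_W1=W$, and the quotient $\phi=S_Wg/W$ solves
$$-W\Delta\phi-2\nabla W\cdot\nabla\phi+\phi=g.\tag{9}$$

**Lemma 1.** *With this notation:*

*(i) $\|\phi\|\le2\|g\|$ and $\int W|\nabla\phi|^2\le\frac12\|g\|^2$.*

*(ii) If $\|g\|_\infty\le1$, then $|\phi|\le1$ and $W|\nabla\phi|\le C$.*

*(iii) If $W'=Y'+\varepsilon$ with $Y'\in\mathcal Y$, then $\|S_W-S_{W'}\|\le9\|W-W'\|_\infty$.*

*Proof (of Lemma 1).* Testing (9) with $\phi$ gives $\int W|\nabla\phi|^2+\int(1+\frac12\Delta W)\phi^2=\int g\phi$. Since $\Delta W\ge-1$, (i) follows.

In (ii), $|\phi|\le1$ by the maximum principle. Fix $x_0$ and put $z=\frac12W(\phi-\phi(x_0))$. This function belongs to $W^{2,q}$ for all $q<\infty$, is bounded by $C$, and solves $\Delta z=Vz-\frac12(g-\phi(x_0))$. Kato's inequality gives $\Delta z_\pm\ge-1$. Apply Theorem 2 to $z_\pm$ around $x_0$. As $z$ is $C^1$ and $z(x_0)=0$, the left side tends to $c_d|\nabla z(x_0)|^4$ when $r\to0$. Hence $W|\nabla\phi|(x_0)=2|\nabla z(x_0)|\le C$.

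For (iii), note that
$$\langle g,S_Wg\rangle=\max_\varphi\int\big(2gW\varphi-W^2|\nabla\varphi|^2-W\varphi^2\big),$$
with maximizer $\phi$. Along $W_t=(1-t)W+tW'$, the derivative of this quantity is
$$\int(W'-W)\big(2g\phi_t-2W_t|\nabla\phi_t|^2-\phi_t^2\big),$$
where $\phi_t=S_{W_t}g/W_t$. By (i), its modulus is at most $9\|W-W'\|_\infty\|g\|^2$. $\square$

Put
$$\mathcal B(y,\chi,v)=\int\chi v+\int\nabla\chi\cdot(y\nabla v-v\nabla y).$$

**Lemma 2.** *Let $p=3d+2$, $\|g\|_\infty\le1$, and $\chi=\eta_\tau*\phi$ with $\tau=\varepsilon^{3d}$. Then*
$$\|\chi-\phi\|_\infty+\|\nabla(\chi-\phi)\|_{2d}\le C\varepsilon,\qquad\|\chi\|_{C^2}+\|\chi^2\|_{C^2}\le C\varepsilon^{1-p}.\tag{10}$$
*If $y\in H^1(\mathbf T)$ and $\|y-Y\|\le\varepsilon^p$, then*
$$|\mathcal B(y,\chi,v)-\langle g,v\rangle|\le C\varepsilon^{1/2}\|\nabla v\|\qquad\forall v\in H^1_0(\mathcal C).\tag{11}$$

*Proof (of Lemma 2).* Lemma 1(ii) gives $\|\nabla\phi\|_\infty\le C/\varepsilon$. Then (9) gives $\|\nabla^2\phi\|=\|\Delta\phi\|\le C\varepsilon^{-2}$. Interpolating between $L^2$ and $L^\infty$,
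$$\|\nabla(\chi-\phi)\|_{2d}\le C(\tau\varepsilon^{-2})^{1/d}\varepsilon^{-1+1/d}\le C\varepsilon.$$
The other bounds in (10) follow from the bounds on $\phi$ and $\nabla\phi$.

The weak form of (9) is $\mathcal B(W,\phi,v)=\langle g,v\rangle$. We make three replacements in it.

- Replacing $W$ by $Y$ costs $\varepsilon|a(\phi,v)|\le C\varepsilon^{1/2}\|\nabla v\|$, by Lemma 1(i).
- Replacing $\phi$ by $\chi$ costs $C\varepsilon\|\nabla v\|$, by (10), the bounds on $Y$, and $\|v\|_{2d/(d-1)}\le C\|\nabla v\|$.
- Replacing $Y$ by $y$ costs $\big|\int(y-Y)(2\nabla\chi\cdot\nabla v+v\Delta\chi)\big|\le C\varepsilon\|\nabla v\|$. $\square$

**Proposition 1.** *There is $\theta=\theta(d)\in(0,1)$ such that, for all open $\Omega,\Omega'\subset\mathcal C$, all $\Omega_h\in\mathcal O_h$, $s>0$ and $\lambda\ge0$:*

*(i) if $\|(|w_\Omega-w_{\Omega'}|-\lambda)_+\|_1\le s$, then $\|R_\Omega-R_{\Omega'}\|\le9\lambda+Cs^\theta$;*

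*(ii) if $\|w_\Omega-w^h_{\Omega_h}\|_1+h\le s$, then $\|R_\Omega-R^h_{\Omega_h}\|\le Cs^\theta$.*

*Proof (of Proposition 1).* Let $X$ be a continuous or a discrete space, and $w=w_X$. We first show that
$$\|w-Y\|+h_X\le\varepsilon^p\quad\Longrightarrow\quad\|R_X-S_W\|\le C\varepsilon^{1/(d+2)}.\tag{12}$$

Take $\|g\|_\infty\le1$ and $v\in X$. We have
$$a(\chi w,v)=a(w,\chi v)+\int\nabla\chi\cdot(w\nabla v-v\nabla w).$$
By (7), (10) and (11), $|a(\Pi(\chi w)-R_Xg,v)|\le C\varepsilon^{1/2}\|\nabla v\|$. Also $\|\Pi(\chi w)-\phi W\|\le C\varepsilon$. Hence $\|(R_X-S_W)g\|\le C\varepsilon^{1/2}$.

Both operators are uniformly bounded from $L^2$ to $H^1(\mathbf T)$. For $S_W$ this follows from Lemma 1(i) and $\|\nabla S_Wg\|^2\le\langle g,S_Wg\rangle$. By duality they are bounded from $H^{-1}$ to $L^2$. For $g\in L^2$, the splitting $g=\eta_r*g+(g-\eta_r*g)$ therefore yields
$$\|R_X-S_W\|\le C(\varepsilon^{1/2}r^{-d/2}+r).$$
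The choice $r=\varepsilon^{1/(d+2)}$ proves (12).

We may assume that $s$ is small. For (i), take $r=s^{1/(d+1)}$, $Y=\eta_r*w_\Omega$, $Y'=\eta_r*w_{\Omega'}$ and $\varepsilon^p=Cr$. Then (12) applies to both sets, and $\|W-W'\|_\infty\le\lambda+Cr$. Lemma 1(iii) concludes.

For (ii), Nash's inequality gives $\|w_\Omega-w^h_{\Omega_h}\|\le Cs^{2/(d+2)}$. Apply (12) to both spaces with $Y=\eta_s*w_\Omega$ and $\varepsilon^p=Cs^{2/(d+2)}$. $\square$

### 2.3 Dependence of the heat equation on the resolvent

Let $u_X$ be the Galerkin solution of (1) in $X$, continuous in time, starting from the $L^2$ projection of $\psi_0$. Define the increasing function
$$\mathcal E(\rho)=\rho\,\big(\|f\|_{L^2L^2}+\|\psi_0\|\log(2+1/\rho)\big).$$

**Lemma 3.** *Suppose that $\|R_X-R_{X'}\|\le\rho$. Let $u^{\Delta t}_X$ be the piecewise constant solution of (3) in $X$. Then*
$$\|u_X-u_{X'}\|_{L^1L^2}\le C\mathcal E(\rho),\qquad\|u_X-u^{\Delta t}_X\|_{L^1L^2}\le C\mathcal E(\Delta t).$$
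*If $\psi_0=0$ and $X'\subset X$, then also*
$$\|\nabla(u_X-u_{X'})\|_{L^2L^2}\le C\rho^{1/2}\|f\|_{L^2L^2},\qquad\|\nabla(u_X-u_X^{\Delta t})\|_{L^2L^2}\le C\Delta t^{1/2}\|f\|_{L^2L^2}.$$

*Proof (of Lemma 3).* Write $R=R_X$ and $R'=R_{X'}$, and extend $f$ by zero for $t>T$. The Laplace transform of $u_X$ is $R(I+\lambda R)^{-1}(\hat f+\psi_0)$, and
$$R(I+\lambda R)^{-1}-R'(I+\lambda R')^{-1}=(I+\lambda R')^{-1}(R-R')(I+\lambda R)^{-1}.$$
This operator has norm at most $2\rho$ for $|\arg\lambda|\le3\pi/4$. By Plancherel's theorem, the part of $u_X-u_{X'}$ due to $f$ has $L^2L^2$ norm at most $C\rho\|f\|_{L^2L^2}$. By inversion along $\arg\lambda=\pm3\pi/4$, the part due to $\psi_0$ has norm at most $C\min(1,\rho/t)\|\psi_0\|$ at time $t$. This proves the first estimate.

Let $\psi_0=0$ and $X'\subset X$. Put $e=u_X-u_{X'}$ and $g=f-\partial_tu_X$. Then $e=(R-R')g-R'e_t$, and the two terms are $a$-orthogonal. Thus
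$$\|\nabla e\|^2=\langle g+e_t,(R-R')g\rangle-\langle e_t,e\rangle.$$
Both $g$ and $e_t$ are bounded in $L^2L^2$ by $C\|f\|_{L^2L^2}$, so integration in time gives the third estimate.

The time discretization estimates are classical (see [22]); we recall the argument. Let $\mathcal A=R^{-1}$ on the $L^2$ closure of $X$, and project the data onto that space. The contribution of $\psi_0$ is controlled by
$$|e^{-\tau x}-(1+x)^{-k}|\le C/k\qquad(x\ge0,\ k-1\le\tau\le k).$$

For $\psi_0=0$, let $\tilde u$ be the piecewise linear interpolant of $(u^k)$. Energy estimates bound $\mathcal Au_X$, $\mathcal Au_X^{\Delta t}$ and $\tilde u_t$ in $L^2L^2$ by $C\|f\|_{L^2L^2}$. Moreover,
$$(\partial_t+\mathcal A)(u_X-\tilde u)=\partial_tb+\mathcal A(u_X^{\Delta t}-\tilde u),$$
where $b(t)=\int_{t_{k-1}}^t(f-f^k)$ on $(t_{k-1},t_k]$. Both $b$ and $u_X^{\Delta t}-\tilde u$ have $L^2L^2$ norm at most $C\Delta t\|f\|_{L^2L^2}$. By Plancherel's theorem the same holds for $u_X-u_X^{\Delta t}$. The gradient estimate follows from $\|\nabla v\|^2\le\|v\|\|\mathcal Av\|$. $\square$

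## 3 Approximation of the admissible domains by the numerical scheme

For an open set $D\subset\mathcal C$, let $D_h\subset D$ be obtained by removing from $\mathcal C$ all simplices that meet $\overline{\mathcal C}\setminus D$. If $D\in\mathcal O^N$, then $D_h\in\mathcal O_h^N$.

**Lemma 4.** *Let $0\le g\in L^2(\mathcal C)$. Suppose that $u=R_Dg$ is continuous on $\mathbf R^d$, vanishes outside $D$, and satisfies $|u(x)-u(x')|\le\omega$ for $|x-x'|\le3h$. Then*
$$\langle g,(R_D-R^h_{D_h})g\rangle\le C\omega\|g\|_1.$$

*Proof (of Lemma 4).* The function $v=(u-\omega)_+$ vanishes within distance $3h$ of $\mathbf R^d\setminus D$, and
$$\|\nabla(u-v)\|^2=\int g\min(u,\omega)\le\omega\|g\|_1.$$
Since $\Delta v\ge-g$ and $v$ has compact support, $\Delta v$ is a measure of total variation at most $2\|g\|_1$.

For $v^*=\eta_h*v$ we have $|v-v^*|\le\omega$ and $|\Delta v^*|\le C\omega h^{-2}$. Integration by parts gives
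$$\|\nabla(v-v^*)\|^2\le4\omega\|g\|_1,\qquad h^2\|\nabla^2v^*\|^2=h^2\|\Delta v^*\|^2\le C\omega\|g\|_1.$$
As $v^*$ vanishes within distance $2h$ of $\mathbf R^d\setminus D$, its Scott–Zhang interpolant [20] belongs to $X_h(D_h)$. The $H^1$ interpolation error is at most $Ch\|\nabla^2v^*\|$. Now use (6). $\square$

### 3.1 The planar case

Let $d=2$, and set
$$\kappa=\frac1{|\log h|},\qquad L=\log|\log h|,\qquad\Gamma(x)=-\frac1{2\pi}\log|x|.$$
Fix a disc $B_*$ containing the unit neighbourhood of $\mathcal C$. Call an open set $D\subset\mathcal C$ *thick* if every component of $\overline{\mathcal C}\setminus D$ has diameter at least $c_0h$. Every set of $\mathcal O_h$ is thick. We use standard planar potential theory as in [18]; in particular, thick sets are regular for the Dirichlet problem.

**Lemma 5.** *Let $D$ be thick, $0\le g\in L^2(\mathcal C)$, $u=R_Dg$ and $P=\Gamma*g$. Then*
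$$|u(x)-u(x')|\le C\big(\kappa\|P\|_{L^\infty(B_*)}+h^{1/2}\|g\|\big)\qquad\text{for }|x-x'|\le3h.\tag{13}$$
*Consequently $\|R_D-R^h_{D_h}\|\le C\kappa$.*

*Proof (of Lemma 5).* We have $\|P\|_{C^{0,1/2}(B_*)}\le C\|g\|$. Let $x_0\in\overline{\mathcal C}\setminus D$. By thickness, $x_0$ belongs to a continuum $K\subset\overline{\mathcal C}\setminus D$ of diameter between $c_0h/3$ and $h$. Its logarithmic capacity lies between $c_0h/12$ and $h$.

Let $\gamma\ge0$ be the Green function of the exterior of $K$ with pole at infinity, extended by zero. Then $\gamma\le C$ on $\overline B(x_0,3h)$ and $\gamma\ge1/\kappa$ on $\partial B_*$. The function
$$P-P(x_0)+Ch^{1/2}\|g\|+2\kappa\|P\|_{L^\infty(B_*)}\,\gamma$$
is superharmonic in $B_*\setminus K$ and nonnegative on $K\cup\partial B_*$, hence nonnegative in $B_*$. Its Laplacian in $D$ is $-g$, so it majorizes $u$. Therefore $u$ is bounded by the right side of (13) within distance $3h$ of $\mathbf R^2\setminus D$.

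For $|\xi|\le3h$, the function $(u-P)(\cdot+\xi)-(u-P)$ is harmonic in $D\cap(D-\xi)$. The maximum principle gives (13).

The last assertion follows from Lemma 4 and (6), after splitting a general $g$ into its positive and negative parts. $\square$

Fix $s=\kappa^{1/\theta}\le\kappa$, with $\theta$ from Proposition 1. Let $D$ be thick and $x\in\mathbf R^2$. The function
$$U_x(z)=\big(\eta_s*G_D(\cdot,z)\big)(x)=R_D[\eta_s(x-\cdot)](z)$$
vanishes outside $D$. By $G_D(y,z)\le\Gamma(y-z)+C$ and (13),
$$0\le U_x\le CL,\qquad|U_x(z)-U_x(z')|\le C\kappa L\quad\text{for }|z-z'|\le3h.\tag{14}$$

The next lemma eliminates charges that are too small to produce a hole of the size of an element. It creates no new charge positions, and this will preserve the bound on the number of holes.

**Lemma 6.** *Let $D$ be thick and $A\ge1$. Consider at most $Ch^{-2}$ points $z_j\in D$ with charges $q_j\ge0$ such that $\sum q_j\le C$. There are $q_j'\in\{0\}\cup[A\kappa,\infty)$ with $\sum q_j'\le\sum q_j$ and*
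$$\Big\|\eta_s*\sum_j(q_j-q_j')\,G_D(\cdot,z_j)\Big\|_\infty\le C_A\,\kappa L^3.$$

*Proof (of Lemma 6).* Let $\varpi_j$ be the harmonic measure of $D$ at $z_j$. Then $G_D(\cdot,z_j)=\Gamma*(\delta_{z_j}-\varpi_j)$ a.e. in $\mathbf R^2$.

Call a charge *light* if $0<q_j<A\kappa$. Suppose that there are $n\ge24$ light charges, of total mass $m\le C_A\min(1,n\kappa)$. We describe a step that halves their number. Put
$$\mu_1=\sum_{\rm light}q_j\delta_{z_j},\qquad\mu_2=\sum_{\rm light}q_j\varpi_j.$$
Both measures have mass $m$.

For each $i$, start from a fixed half-open square containing $\overline{\mathcal C}$. Divide a square $Q$ into four whenever $\mu_i(Q)>m'$ and its side exceeds $s^2$. There are at most $CL$ generations, with at most $m/m'$ divisions in each. So the final partition $\mathcal P_i$ has at most $1+C_1Lm/m'$ squares. Choose $m'=24C_1Lm/n$.

Let the light charges vary in $[0,A\kappa]^n$, keeping fixed the integrals of $1,x_1,x_2$ against $\mu_i$ on every $Q\in\mathcal P_i$, $i=1,2$. These are at most $6(1+n/24)\le n/2$ linear equations. At an extreme point of the resulting nonempty compact polytope, at most $n/2$ coordinates lie in $(0,A\kappa)$. Take such a point, and denote the new measures by $\mu_i'$. They are nonnegative, and $\mu_i'(Q)=\mu_i(Q)$ for $Q\in\mathcal P_i$.

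In the plane $W^{2,1}(Q)\subset C(\overline Q)$. By Poincaré's inequality and scaling,
$$\inf_{\ell\text{ affine}}\|v-\ell\|_{L^\infty(Q)}\le C\int_Q|\nabla^2v|$$
for every square $Q$. Since $|\nabla^2(\eta_s*\Gamma)(x)|\le C(s+|x|)^{-2}$, the moment conditions give
$$|\eta_s*\Gamma*(\mu_i-\mu_i')(x)|\le C\sum_{Q\in\mathcal P_i}\mu_i(Q)\int_Q\frac{dy}{(s+|x-y|)^2}\le C(m'L+ms^2).$$
In the last inequality we used that each $Q$ has mass at most $m'$ or area at most $s^4$. Thus one step causes an error of at most $C_A\big(L^2\min(1/n,\kappa)+s^2\big)$.

Repeat until fewer than $24$ light charges remain. This takes at most $C/\kappa$ steps. As $n$ is at least halved each time, the numbers $\min(1/n,\kappa)$ add up to at most $C\kappa L$. The accumulated error is at most $C_A\kappa L^3$. By (14), deleting the remaining light charges costs $C_A\kappa L$. $\square$

**Proposition 2.** *Let $d=2$, $1\le N\le\infty$ and $\Omega\in\mathcal O^N$.*

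*(i) Every $\Omega_h\in\mathcal O_h$ satisfies $\|R_{\Omega_h}-R^h_{\Omega_h}\|\le C\kappa$.*

*(ii) If $N<\infty$, there is $\Omega_h\in\mathcal O_h^N$ with $\Omega_h\subset\Omega$ and $\|R_\Omega-R^h_{\Omega_h}\|\le CN\kappa$.*

*(iii) There is $\Omega_h\in\mathcal O_h^N$ with $\|R_\Omega-R^h_{\Omega_h}\|\le C\kappa L^3$.*

*Proof (of Proposition 2).* For (i), apply Lemma 5 to $D=\Omega_h$. Then use (6) and the inclusions $X_h(D_h)\subset X_h(D)\subset H^1_0(D)$.

For (ii), choose a triangle meeting each component of $\overline{\mathcal C}\setminus\Omega$, and remove these triangles from $\Omega$. This gives a thick set $D\in\mathcal O^N$. A maximum of logarithmic cut-off functions provides a Lipschitz function $\zeta$, equal to $1$ near the triangles, with $\|\zeta\|_{H^1}^2\le CN\kappa$. For $u=R_\Omega g$ we have $\|u\|_\infty\le C\|g\|$ and $(1-\zeta)u\in H^1_0(D)$. By (6),
$$\langle g,(R_\Omega-R_D)g\rangle\le\|\nabla(\zeta u)\|^2=\int g\zeta^2u+\int u^2|\nabla\zeta|^2\le C\|\zeta\|^2_{H^1}\|g\|^2.\tag{15}$$
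Take $\Omega_h=D_h$ and use Lemma 5.

We prove (iii) in three steps.

*Step 1: point charges.* If $N=\infty$, let $D=\mathcal C$. Otherwise, let $D$ be the union of $\Omega$ and the components of $\overline{\mathcal C}\setminus\Omega$ of diameter less than $h$, and let $n_0$ be the number of these components. In both cases $D$ is open and thick. Write $w_\Omega$ as in (8). The measure $\nu$ is carried by $D\setminus\Omega$.

If $N<\infty$, first concentrate the mass of each small component at one of its points. In both cases, merge the mass lying in each triangle into one point of that triangle, assigning shared points to a single triangle. Discard the charges within distance $10h$ of $\mathbf R^2\setminus D$. At most $Ch^{-2}$ charges remain, and at most $n_0$ if $N<\infty$. By (14), the mollified potential has changed by at most $C\kappa L$.

Apply Lemma 6, with a constant $A$ to be fixed in Step 2, and keep the nonzero charges. We obtain
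$$\tilde w=w_D-\sum_jq_j'G_D(\cdot,z_j),\qquad q_j'\ge A\kappa,\qquad\|\eta_s*(\tilde w-w_\Omega)\|_\infty\le\lambda:=C_A\kappa L^3.$$

*Step 2: each charge creates a hole of radius $h$.* Let $|x-z_j|\le h$, so that $B(x,8h)\subset D$. Let $\bar G(r)$ be the mean of $G_D(x,\cdot)$ on $\partial B(x,r)$. Since $G_D(x,\cdot)$ is subharmonic in $\mathbf R^2\setminus\{x\}$, $\bar G$ is convex in $\log r$. It vanishes for $r\ge r_*:=1+\operatorname{diam}\mathcal C$. Hence
$$\bar G(r)\le C\kappa\,\bar G(4h)\log(r_*/r)\qquad(4h\le r\le r_*).$$
For $r\le4h$ we have $\bar G(r)=\bar G(4h)+\frac1{2\pi}\log(4h/r)$, and $\bar G(4h)\ge\frac{\log2}{2\pi}$. Therefore
$$w_D(x)=2\pi\int_0^{r_*}\bar G(r)\,r\,dr\le C\kappa\,\bar G(4h).$$

The function $G_D(x,\cdot)$ is positive and superharmonic in $B(x,8h)$. Comparison with its Poisson integral on $B(x,4h)$ gives $G_D(x,z_j)\ge\frac35\bar G(4h)$. Thus $\tilde w(x)\le(1-cA)\,w_D(x)$, with $c$ independent of $A$. Fix $A\geq 1$ with $cA>1$. Then $\tilde w<0$ on every $\overline B(z_j,h)$.

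*Step 3: the new domain.* Put $\Omega'=\{\tilde w>0\}\subset D$, so that $w_{\Omega'}=\tilde w_+$.

By the minimum principle, each component of $\{\tilde w<0\}$ contains some $z_j$. Each zero of $\tilde w$ in $D$ lies in the closure of one of these finitely many components, because $\Delta\tilde w=-1$ near it. So every component of $\overline{\mathcal C}\setminus\Omega'$ contains a component of $\overline{\mathcal C}\setminus D$ or a disc $\overline B(z_j,h)$. Hence $\Omega'$ is thick. If $N<\infty$, its complement has at most $(N-n_0)+n_0=N$ components.

Since $\sum q_j'\le C$ and $\nabla\Gamma$ is locally integrable, $v=\tilde w-w_\Omega$ satisfies $\|\nabla v\|_1\le C$. Thus $\|v-\eta_s*v\|_1\le Cs$. As $|w_{\Omega'}-w_\Omega|\le|v|$, we get
$$\|(|w_{\Omega'}-w_\Omega|-\lambda)_+\|_1\le Cs.$$
Proposition 1(i) gives $\|R_\Omega-R_{\Omega'}\|\le C\kappa L^3$. Take $\Omega_h=(\Omega')_h$ and use Lemma 5. $\square$

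### 3.2 Higher dimensions

The logarithmic barrier of Lemma 5 is not available for $d\ge3$. We therefore compare a discrete domain with a different continuous one. The following lemma replaces the discrete maximum principle.

**Lemma 7.** *For every $\Omega_h\in\mathcal O_h$ there is $y\in\mathcal S$ with $\|w^h_{\Omega_h}-y\|_1\le Ch^c$, where the exponent depends only on $d$ and $\mathcal C$.*

*Proof (of Lemma 7).* Write $w=w^h_{\Omega_h}$, $r=h^{1/(d+5)}$ and $Z=(\eta_r*w^2+r^2)^{1/2}$. Use (7) with $v=w$ and $\chi=\eta_r(x-\cdot)$. This gives
$$\tfrac12\Delta Z^2=\eta_r*|\nabla w|^2-\eta_r*w+O(hr^{-d-2}).$$
By the Cauchy–Schwarz inequality, $|\nabla Z|^2\le\eta_r*|\nabla w|^2$ and $\eta_r*w\le Z$. Hence $\Delta Z\ge-1-Chr^{-d-3}\ge-1-r$, and
$$Y=\frac{Z-r}{1+r}\in\mathcal Y.$$
Moreover,
$$\big|(\eta_r*w^2)^{1/2}(x)-|w(x)|\big|^2\le\int\eta_r(\xi)\,|w(x-\xi)-w(x)|^2\,d\xi.$$
So $\big\||w|-Y\big\|+h\le Cr=:\varepsilon^p$.

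Next we show that the negative part $w_-$ is small. Take $g=\mathbf 1_{\{w<0\}}$ in Lemma 2, so that $0\le\phi,\chi\le1$. Apply (11) with $y=|w|$ and $v=w$. Since $|w|\nabla w-w\nabla|w|=0$,
$$\int|\chi-g|\,|w|=\int(\chi-g)w\le C\varepsilon^{1/2}.$$
With (10), this gives $\int|\phi-g|W\le C\varepsilon^{1/2}$. Testing (9) with $W\phi$ yields
$$\int W^2|\nabla\phi|^2=\int W\phi(g-\phi)\le C\varepsilon^{1/2}.$$
By (10) again, $\|w\nabla\chi\|^2\le C\varepsilon^{1/2}$. Now (7) implies
$$0\le\|\nabla(\chi w)\|^2=a(w,\chi^2w)+\|w\nabla\chi\|^2\le\int\chi^2w+C\varepsilon^{1/2}\le-\|w_-\|_1+C\varepsilon^{1/2},$$
where we used $|\chi^2-g|\le2|\chi-g|$. Therefore $\|w-Y\|_1\le C\varepsilon^{1/2}$.

It remains to restore the boundary condition. Let $x_0\notin\mathcal C$ and $Cr\le\tau\le c$. As $\mathcal C$ is Lipschitz, $Y$ vanishes on a fixed fraction of $B(x_0,\tau)$. The submean inequality on balls of radius $2\tau$ gives
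$$\sup_{B(x_0,\tau)}Y\le(1-c)\sup_{B(x_0,3\tau)}Y+C\tau^2.$$
By iteration, $Y\le Cr^c$ outside $\mathcal C$. The function $y=(Y-Cr^c)_+$ has the required properties. $\square$

**Proposition 3.** *Let $d\ge3$. There is $\alpha=\alpha(d,\mathcal C)>0$ with the following property. For every open $\Omega\subset\mathcal C$ there is $\Omega_h\in\mathcal O_h$, and for every $\Omega_h\in\mathcal O_h$ there is an open $\Omega\subset\mathcal C$, such that $\|R_\Omega-R^h_{\Omega_h}\|\le Ch^\alpha$.*

*Proof (of Proposition 3).* We claim that for every $y\in\mathcal S$ there is an open $D\subset\mathcal C$ with
$$\|w_D-y\|_1+\|w^h_{D_h}-y\|_1\le Ch^c.\tag{16}$$
Both assertions then follow from Proposition 1(ii). For the first, take $y=w_\Omega$ and $\Omega_h=D_h$. For the second, take $y$ from Lemma 7 and $\Omega=D$.

Since $\mathcal C$ is Lipschitz, $R_{\mathcal C}$ is bounded from $L^\infty$ to $C^{0,\beta}(\mathbf R^d)$ for some $\beta\in(0,1)$ [14, Theorem 8.29]. Define $r$ and $\ell$ by $r^d=h^{\beta/2}$ and $\ell^{d+2}=r$.

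Represent $y$ by (8) in $\mathcal C$. Partition $\mathcal C$ into at most $C\ell^{-d}$ Borel sets of diameter at most $\ell$. Let $q_j$ be the $\nu$-mass of the $j$-th set and $z_j$ one of its points. Discard the indices with $q_j<\ell^{d+1}$ or $\operatorname{dist}(z_j,\partial\mathcal C)<\ell$, and put
$$\tilde w=R_{\mathcal C}\Big(1-\sum_jq_j\,\eta_r(\cdot-z_j)\Big).$$
For $\|g\|_\infty\le1$, the function $R_{\mathcal C}g$ is Hölder continuous and vanishes on $\partial\mathcal C$. Hence
$$\langle g,\tilde w-y\rangle=\int R_{\mathcal C}g\,d\nu-\sum_jq_j\,(\eta_r*R_{\mathcal C}g)(z_j)=O(\ell^\beta).$$
As $y\ge0$, it follows that $\|\tilde w_+-y\|_1\le C\ell^\beta$.

For $x,\xi\in\overline B(z_j,r)$ we have $G_{\mathcal C}(x,\xi)\ge cr^{2-d}\ge c/r$. So $\tilde w\le C-c/\ell<0$ on this ball. Consequently $D=\{\tilde w>0\}$ has torsion function $\tilde w_+$. Its Hölder norm is at most $Cr^{-d}$, so Lemma 4 applies with $g=1$ and $\omega=Ch^{\beta/2}$. Together with (6), this proves (16). $\square$

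## 4 Convergence rates for discrete optimal shapes

We can now compare the two design problems. Recall that $\rho_h$ is defined in (5), with $\alpha$ from Proposition 3.

**Theorem 3.** *Let $d=2$ and $1\le N\le\infty$, or let $d\ge3$ and $N=\infty$. Assume (H0), and put $\epsilon=\mathcal E(\rho_h+\Delta t)$. There are $h_0>0$ and $C$, depending on the data and on $F$ but not on $N$, such that the following holds for $h\le h_0$ and all $\Delta t$.*

*(a) $|\mathcal I^N_{h,\Delta t}-\mathcal I^N|\le C\epsilon$.*

*(b) For every minimizer $\Omega^*_{h,\Delta t}$ of (4) there is $\Omega\in\mathcal O^N$ with*
$$J(\Omega)\le\mathcal I^N+C\epsilon,\qquad\|u_\Omega-u_{h,\Delta t}(\Omega^*_{h,\Delta t})\|_{L^1L^2}\le C\epsilon.$$
*If $d=2$, one can take $\Omega=\Omega^*_{h,\Delta t}$.*

*(c) If $d=2$ and $N<\infty$ is fixed, every $H^c$ accumulation point of discrete minimizers as $h,\Delta t\to0$ minimizes $J$ over $\mathcal O^N$.*

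*If $d=2$, $N<\infty$ and $\psi_0=0$, then (H0) may be replaced by (H1). The statements then hold with $\epsilon=(N/|\log h|+\Delta t)^{1/2}$, and with the norm of $L^2(0,T;H^1_0(\mathcal C))$ in (b).*

*Proof (of Theorem 3).* All continuous and discrete states lie in a fixed bounded subset of $L^\infty L^2\cap L^2(0,T;H^1_0(\mathcal C))$. So $F$ has a single Lipschitz constant on them.

Let $\Omega\in\mathcal O^N$. Proposition 2(ii)–(iii), or Proposition 3, provides $\Omega_h\in\mathcal O_h^N$ with $\|R_\Omega-R^h_{\Omega_h}\|\le C\rho_h$. By Lemma 3,
$$\|u_\Omega-u_{h,\Delta t}(\Omega_h)\|_{L^1L^2}\le C\epsilon.\tag{17}$$
Hence $\mathcal I^N_{h,\Delta t}\le J(\Omega)+C\epsilon$. Taking the infimum gives $\mathcal I^N_{h,\Delta t}\le\mathcal I^N+C\epsilon$.

Conversely, let $\Omega_h=\Omega^*_{h,\Delta t}$. Proposition 2(i), or Proposition 3, provides $\Omega\in\mathcal O^N$ satisfying (17), with $\Omega=\Omega_h$ if $d=2$. Then
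$$\mathcal I^N\le J(\Omega)\le\mathcal I^N_{h,\Delta t}+C\epsilon\le\mathcal I^N+C\epsilon.$$
This proves (a) and (b).

Under (H1), use only parts (i) and (ii) of Proposition 2. There $X_h(\Omega_h)\subset H^1_0(\Omega)$, so the gradient estimates of Lemma 3 replace (17).

By (b), statement (c) follows once $J$ is $H^c$-continuous on $\mathcal O^N$. Under (H0), this is given by Theorem 1 and Lemma 3.

Under (H1), let $\Omega_n\to\Omega$. By Theorem 1 and the proof of Lemma 3, the states $u_n$ converge in $L^2L^2$. Their time derivatives are bounded there and converge weakly. So
$$\|\nabla u_n\|^2_{L^2L^2}=\int_0^T\langle f-\partial_tu_n,u_n\rangle\longrightarrow\|\nabla u_\Omega\|^2_{L^2L^2}.$$
Thus $u_n\to u_\Omega$ strongly in $L^2(0,T;H^1_0(\mathcal C))$, and $J(\Omega_n)\to J(\Omega)$. $\square$

*Remark 1.* Let $d=2$ and assume (H0). Part (b) with $N=\infty$ shows that polygonal sets approach $\mathcal I^\infty$, so $\mathcal I^N\to\mathcal I^\infty$ as $N\to\infty$. Since (a) is uniform in $N$, $\mathcal I^N_{h,\Delta t}\to\mathcal I^\infty$ as $N\to\infty$ and $h,\Delta t\to0$, with no relation between the three parameters.

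## 5 Lower bounds

We now show that the logarithmic rate in the plane is a property of the scheme itself. Let $N_0$ be the number of components of $\partial\mathcal C$.

**Theorem 4.** *Let $f=1$, $\psi_0=0$ and $F(u)=\|u-u_d\|_{L^1L^2}$, and let $h$ be small.*

*(a) Let $u_d$ solve $u_t-\Delta u+u=1$ in $\mathcal C$, with zero initial and boundary values. Then $\mathcal I^\infty=0$, whereas*
$$\mathcal I^\infty_{h,\Delta t}\ge\frac c{|\log h|}-C\Delta t\quad(d=2),\qquad\mathcal I^\infty_{h,\Delta t}\ge ch^{2/3}-C\Delta t\quad(d=3).$$

*(b) Let $d=2$ and $N>N_0$. There is $E\in\mathcal O^N$, depending on $h$, such that the target $u_d=u_E$ gives $\mathcal I^N=0$ and $\mathcal I^N_{h,\Delta t}\ge c/|\log h|-C\Delta t$. For the cost $F(u)=\|\nabla(u-u_E)\|_{L^2L^2}$, one has $\mathcal I^N=0$ and $\mathcal I^N_{h,\Delta t}\ge c|\log h|^{-1/2}$.*

*Proof (of Theorem 4).* Take any $\Omega_h\in\mathcal O_h$, and put $X=X_h(\Omega_h)$, $v=u_X$ and $e=\|v-u_d\|_{L^1L^2}$. By Lemma 3, it suffices for the $L^1L^2$ statements to bound $e$ from below.

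Fix $0\le\vartheta\in C_c^\infty(0,T)$ with integral $1$, and write
$$\bar u=\int\vartheta u\,dt,\qquad g_u=1+\int\vartheta'u\,dt.$$
Then $\bar v=R_Xg_v$ and $\|\bar v-\bar u_d\|+\|g_v-g_{u_d}\|\le Ce$. If $\zeta\in C_c^\infty(\mathcal C)$ and its nodal interpolant belongs to $X$, testing with that interpolant gives
$$|\langle\Delta\bar u_d+g_{u_d},\zeta\rangle|\le C(e+h)\|\zeta\|_{C^2}.\tag{18}$$

(a) By [10], there are perforated sets whose resolvents converge to the Dirichlet resolvent $(1-\Delta)^{-1}$ of $\mathcal C$. The convergence is in norm, by compactness. The first argument in the proof of Lemma 3 applies to this limit and gives $\mathcal I^\infty=0$.

On a fixed cube $Q_0\Subset\mathcal C$ we have $\Delta\bar u_d+g_{u_d}=\bar u_d\ge c_1>0$. Let $\Lambda$ be a large constant; we may assume that $e$ is small in terms of $\Lambda$. Divide $Q_0$ into cubes of side $\ell$ between $\Lambda(e+h)^{1/2}$ and $2\Lambda(e+h)^{1/2}$.

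Let $\zeta$ be a sum of rescaled bumps, one in the middle of each cube contained in $\Omega_h$. By (18), these cubes form a fraction at most $C\Lambda^{-2}\le\frac14$ of all cubes. The cubes on which the mean of $\bar v$ is below $c_1/2$ form a fraction at most $Ce^2\le\frac14$.

For each remaining cube $Q$, the function $\bar v$ has mean at least $c_1/2$ on $Q$ and vanishes on a ball of diameter $c_0h$ in $3Q$. Hence $\int_{3Q}|\nabla\bar v|^2\ge c\kappa_d$, where $\kappa_2=\kappa$ and $\kappa_3=h$. Since $\|\nabla\bar v\|\le C$, summation gives $\ell^{-d}\kappa_d\le C$. Thus $e+h\ge c\kappa_d^{2/d}$, which proves (a).

(b) Fix a disc $B$ centred at $x_0$ with $3B\subset\mathcal C$. Let $E=\mathcal C\setminus\overline B(x_0,h^\Lambda)$ with $\Lambda\ge2$. The argument of (15) and Lemma 3 give $\|u_E-u_{\mathcal C}\|_{L^1L^2}\le C\kappa/\Lambda$.

Suppose first that $B\not\subset\Omega_h$. Then all functions of $X$ vanish on a triangle in $2B$, where $\bar u_{\mathcal C}\ge c$. With $g=g_{u_{\mathcal C}}$, the capacity of this triangle and (6) give
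$$c\kappa\le\|\nabla(\bar u_{\mathcal C}-R_Xg)\|^2=\langle g,\bar u_{\mathcal C}-\bar v+R_X(g_v-g)\rangle\le C(e+\kappa/\Lambda).$$
Fixing $\Lambda$ large, we get $e\ge c\kappa$.

Suppose now that $B\subset\Omega_h$. Since $\bar u_E\ge0$, the distribution $\nu=\Delta\bar u_E+g_{u_E}$ is a nonnegative measure in $\mathcal C$, carried by the hole. We have
$$\bar u_E=R_{\mathcal C}g_{u_E}-\int G_{\mathcal C}(\cdot,z)\,d\nu(z),$$
and $R_{\mathcal C}g_{u_E}\to\bar u_{\mathcal C}$ uniformly as $h\to0$. Averaging over the boundary of the hole gives
$$\frac{\Lambda\,\nu(\mathcal C)}{2\pi\kappa}\longrightarrow\bar u_{\mathcal C}(x_0)>0.$$
Apply (18) with a fixed $\zeta\in C_c^\infty(B)$ equal to $1$ near $x_0$. Again $e\ge c\kappa$.

Finally, the same representation shows that the mean of $\bar u_E$ on the boundary of $B'=B(x_0,h^{3/2})$ tends to $(1-\frac3{2\Lambda})\bar u_{\mathcal C}(x_0)>0$. Hence $\|\nabla\bar u_E\|_{L^2(B')}\ge c\kappa^{1/2}$. Every finite element function $y$ satisfies $\|\nabla y\|_{L^2(B')}\le Ch^{1/2}\|\nabla y\|$. Therefore $\|\nabla(y-\bar u_E)\|\ge c\kappa^{1/2}$. Taking for $y$ the weighted time average of the discrete state proves the last assertion. $\square$

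## 6 Conclusions

For Lipschitz costs of the state, the discrete design problems of [8] converge at a quantified rate, and neither a bound on the number of holes nor the restriction to the plane is needed. Costs involving the gradient are covered in the plane, for finite $N$ and zero initial data.

For $d=2$, $\psi_0=0$ and fixed finite $N>N_0$, the spatial rates $|\log h|^{-1}$ under (H0) and $|\log h|^{-1/2}$ under (H1) are optimal. Optimality is meant in the worst case over costs with a given Lipschitz constant. For $N=\infty$, a single fixed cost shows that the planar estimate is optimal up to the power of $\log|\log h|$.

We have not determined whether that power can be removed, nor the best rate when $N\le N_0$. The best exponent for $d\ge3$ also remains open; for $d=3$ it is at most $2/3$. Our rates concern values and states, and we claim none for the $H^c$ distance between minimizers.
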